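# On Aggregating Teams of Vacillatory Learners by Correcting Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of language learning machines, each converging to at most $b$ grammars, cannot always be replaced by one such machine, even if most of its members succeed. The known remedy allows the single machine more grammars. This paper asks whether it can instead be allowed grammars that withdraw elements. A *correction grammar of order $c$* changes its verdict on each number at most $c$ times; ordinary grammars have order 1.

For $m>n/2$, it is shown that a team of $n$ machines, at least $m$ of which succeed, can be replaced by one machine with at most $k=\lfloor bm/(2m-n)\rfloor$ final grammars, of orders $1,3,\ldots,2k-1$. Fewer grammars of finite order do not suffice in general. For every $b$, vacillatory identification with $b$ correction grammars of unrestricted finite order has aggregation ratio exactly $(b+1)/(b+2)$.

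The simulation extends to teams with arbitrary pairwise intersecting winning coalitions, and for some such teams the sum $k^2$ of the orders is optimal. Finally, if $b\ge2$ and the team and the single machine are held to the same order $c\ge3$, then no success ratio below 1 permits aggregation.

## 1 Introduction

This paper is about the price of replacing a team of language learners by a single learner.

A learning machine reads a *text*, that is, a listing of a recursively enumerable language, and keeps conjecturing grammars. It $\mathbf{TxtFex}_b$-identifies the language if, on every text for it, the machine eventually moves among at most $b$ grammars, all of them correct. The case $b=1$ is Gold's identification in the limit [6]. A team of $n$ machines has *success ratio* $m/n$ if at least $m$ members are required to succeed. The *aggregation ratio* of a criterion is the threshold above which every team can be replaced by one machine.

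Jain and Sharma [7] proved that the aggregation ratio of $\mathbf{TxtFex}_2$ is $5/6$. They also studied *pseudo-aggregation*, in which the single machine may converge to more than $b$ grammars.

Their lower bounds exploit two different obstacles. First, the grammars on which the team has settled may leave too many candidate languages. Second, there may be few candidates, but the single machine enumerates an element into the wrong grammar and cannot take it back. The second obstacle suggests a question that we have not found in the literature:

> Can a team be aggregated without extra grammars if the grammars may withdraw elements? If so, how many withdrawals are needed?

Grammars of this kind are the *correction grammars* of Carlucci, Case and Jain [2]. One of order $2j-1$ may withdraw each number $j-1$ times and restore it afterwards.

We show that boundedly many withdrawals remove the second obstacle completely. For an $m$-out-of-$n$ team with $m>n/2$, the least number of final correction grammars that always suffices is
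$$k=\left\lfloor \frac{bm}{2m-n}\right\rfloor .$$
The $j$-th of these grammars needs only order $2j-1$, however large the team is. In particular, $b$ grammars suffice exactly when $m/n>(b+1)/(b+2)$. For example, a 4-out-of-5 team of $\mathbf{TxtFex}_2$ learners cannot in general be simulated with two ordinary grammars, but it can be simulated with one ordinary grammar and one of order 3. The same number $k$, with larger orders, works when the team itself uses correction grammars.

The simulation rests on a result about on-line coloring. Suppose that a partial order of width $k$ is revealed point by point, each new point being maximal on arrival. Felsner [5] showed that partitioning it on-line into chains requires $k(k+1)/2$ chains in the worst case. We show that $k$ colors suffice if the $j$-th color may cross the boundary of each upward closed set $2j-1$ times. The proof uses linear algebra.

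We then turn to the orders. For teams with arbitrary winning coalitions, the sum $1+3+\cdots+(2k-1)=k^2$ is best possible in the worst case. For $m$-out-of-$n$ teams our lower bound is weaker: if $b\ge2$ and $m/n\le(b+3)/(b+4)$, then $b-1$ of the $b$ grammars must be allowed order at least 3. This matches the upper bound for $b=2$ and $3/4<m/n\le5/6$. Lastly, we show that for $b\ge2$ some increase in order is unavoidable when the team already uses an order $c\ge3$ and may have even one failing member.

Section 2 contains the definitions, and Section 3 the results and proofs.

## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, $\langle\cdot,\cdot\rangle$ is a computable pairing function, and $\triangle$ denotes symmetric difference. Unless stated otherwise, $b,c,k,m,n$ are positive integers and $m\le n$. $W_p$ is the r.e. language with index $p$ in an acceptable programming system. $W_{p,s}$ is the finite part of it enumerated in $s$ steps, with $W_{p,0}=\emptyset$.

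Given sets $Y_1,Y_2,\ldots$, put $Y_0=\emptyset$. The number of *changes* of $x$ in this sequence is the number of $t\ge1$ with $x\in Y_{t-1}\triangle Y_t$.

An *up-set* of a partial order is an upward closed subset. The *width* of a subset is the largest size of an antichain in it.

### 2.2 Grammars and Learning Machines

**Definition 1** A *correction grammar of order $c$* is a tuple $g=(p_1,\ldots,p_c)$. It is a grammar *for* $W_{p_1}\triangle\cdots\triangle W_{p_c}$. We write $g^s=W_{p_1,s}\triangle\cdots\triangle W_{p_c,s}$.

The sets $g^s$ converge pointwise to the set described by $g$, with at most $c$ changes for each number. Conversely, a computable sequence of finite sets with at most $c$ changes for each number effectively yields a grammar of order $c$ for its limit: let $p_i$ enumerate the numbers that change at least $i$ times. Thus these grammars describe the finite levels of Ershov's hierarchy [4], as in [2]. From now on, "grammar" means correction grammar, and grammars of order 1 are called *ordinary*.

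A *text* for an r.e. language $L$ is an infinite sequence over $N\cup\{\#\}$ in which the numbers that occur are exactly the members of $L$. $T[s]$ is the initial segment of $T$ of length $s$. For a finite sequence $\sigma$, $|\sigma|$ is its length and $\mathrm{content}(\sigma)$ is the set of numbers in it. A *learning machine* is a total computable map from finite sequences to grammars.

### 2.3 Criteria of Learning

**Definition 2** A *budget* is a nonempty decidable family $\mathcal A$ of finite sets of grammars that is closed under subsets. $\mathbf M$ *$\mathcal A$-identifies* $L$ if, on every text for $L$,

(a) $\mathbf M$ outputs only finitely many distinct grammars, and

(b) the grammars output infinitely often, called *final*, are all for $L$ and form a set in $\mathcal A$.

$\mathbf{Txt}[\mathcal A]$ consists of the collections of languages that are $\mathcal A$-identified by a single machine.

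When $\mathcal A$ consists of the sets of at most $b$ grammars of order at most $c$, we write $\mathbf{Cor}^c\mathbf{TxtFex}_b$ for $\mathbf{Txt}[\mathcal A]$. When the orders are unrestricted, we write $\mathbf{Cor}^*\mathbf{TxtFex}_b$. The usual vacillatory criterion [3] is $\mathbf{TxtFex}_b=\mathbf{Cor}^1\mathbf{TxtFex}_b$.

### 2.4 Team Learning

We allow arbitrary success conditions, in the manner of the asymmetric teams of Apsītis, Freivalds and Smith [1].

**Definition 3** A *coalition system* is a nonempty, upward closed family $\mathcal W$ of nonempty subsets of $\{1,\ldots,n\}$, called *winning coalitions*. For a criterion $\mathbf I$, a collection $\mathcal L$ belongs to $\mathbf{Team}_{\mathcal W}\mathbf I$ if there are machines $\mathbf M_1,\ldots,\mathbf M_n$ such that, for each $L\in\mathcal L$, the set of $i$ for which $\mathbf M_i$ $\mathbf I$-identifies $L$ is winning. If the winning coalitions are the sets of size at least $m$, we write $\mathbf{Team}^m_n\mathbf I$.

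**Definition 4** $\kappa(\mathcal W,b)$ is the supremum of the numbers $r$ for which there are winning coalitions $C_0,C_1,\ldots,C_r$, repetitions allowed, such that each member of $C_0$ lies in at most $b$ of $C_1,\ldots,C_r$.

This number is finite exactly when any two winning coalitions intersect. It is always at least $b$, and it equals $b$ exactly when any $b+2$ winning coalitions have a common member.

**Proposition 1** *For the $m$-out-of-$n$ system, $\kappa(\mathcal W,b)=\lfloor bm/(2m-n)\rfloor$ if $m>n/2$, and $\kappa(\mathcal W,b)=\infty$ otherwise.*

PROOF. If $m\le n/2$, there are two disjoint winning coalitions. So assume $t=n-m<m$.

Let $C_0,\ldots,C_r$ be as in Definition 4. Each $C_j$ omits at most $t$ members of $C_0$, so $r(|C_0|-t)\le b|C_0|$. Since $|C_0|\ge m$, this gives $r\le bm/(m-t)$.

Conversely, write out the members of an $m$-element set $C_0$ in the same order $b$ times. Cut $\lfloor bm/(m-t)\rfloor$ consecutive runs of length $m-t$ from this list. Each run, together with the $t$ machines outside $C_0$, is a winning coalition, and each member of $C_0$ occurs in at most $b$ runs. ∎

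## 3 Results

### 3.1 Previously Known Results

Part (a) below is due to Osherson, Stob and Weinstein [9]. Parts (b) and (c) are due to Jain and Sharma [7].

**Theorem 1**

(a) *$\mathbf{Team}^m_n\mathbf{TxtFex}_1=\mathbf{TxtFex}_1$ if and only if $m/n>2/3$.*

(b) *$\mathbf{Team}^m_n\mathbf{TxtFex}_2=\mathbf{TxtFex}_2$ if and only if $m/n>5/6$.*

(c) *For $i\ge1$, $\mathbf{Team}^{i+1}_{2i+1}\mathbf{TxtFex}_b\subseteq\mathbf{TxtFex}_k$ if and only if $k\ge(i+1)b$.*

Underlying these results is the task of producing a short list of grammars that covers every language occurring often in a given list. The same task arises in work on the complexity of enumerating sets, by Solovay [11], Vereshchagin [12], and Shekhovtsov, Vereshchagin and Zakharov [10]. The best bounds in those papers are essentially quadratic in the inverse frequency. Similarly, using Felsner's algorithm [5] in place of Lemma 2 below simulates an ordinary team with $\kappa(\kappa+1)/2$ ordinary grammars. Our proofs do not depend on any of these results.

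### 3.2 Technical Machinery

We begin with variants of the functions LastGram and BestGram of [7].

Define $\mathrm{Last}_{\mathcal A}(\mathbf M,\sigma)$ by recursion on $\sigma$. Let $Q$ be its value on the immediate predecessor of $\sigma$, with $Q=\emptyset$ if $\sigma$ is empty. The new value is $Q\cup\{\mathbf M(\sigma)\}$ if this set is in $\mathcal A$, and $\emptyset$ otherwise. All values lie in $\mathcal A$.

For a nonempty finite set $P$ of grammars, $\mathrm{Best}(P,\sigma)$ is the least $g\in P$ that maximizes
$$\max\{u\le|\sigma| : g^{|\sigma|}\text{ and }\mathrm{content}(\sigma)\text{ agree below }u\}.$$

**Lemma 1** *Let $T$ be a text for $L$.*

(a) *If $\mathbf M$ $\mathcal A$-identifies $L$, then $\mathrm{Last}_{\mathcal A}(\mathbf M,T[s])$ converges to a set containing a grammar for $L$.*

(b) *If $P$ contains a grammar for $L$, then $\mathrm{Best}(P,T[s])$ is a grammar for $L$ for all but finitely many $s$.*

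PROOF. (a) Once only final grammars are output, there is at most one further reset to $\emptyset$. After the last reset, the value grows to a finite limit containing all final grammars.

(b) The length of agreement tends to infinity for correct grammars and is bounded for incorrect ones. ∎

The next lemma is the main step. Points $y_1,y_2,\ldots$ of a partial order arrive one at a time, and no point lies below an earlier one. When a point arrives, we are told which earlier points lie below it, and we must color it at once.

**Lemma 2** *There is an algorithm which, given $k$, colors every such order of width at most $k$ with colors $1,\ldots,k$ so that the following holds. For every up-set $U$ and every $j$, membership in $U$ changes at most $2j-1$ times along the points of color $j$, counting from an initial "no".*

PROOF. The idea is to attach a subspace of $\mathbb Q^k$ to every up-set. Membership of a point of color $j$ will be the difference of two dimensions, neither of which ever decreases. The choice of a hyperplane in general position is a classical device in combinatorics; see Lovász [8].

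Let $e_1,\ldots,e_k$ be the standard basis. Let $F_i$ be the span of $e_1,\ldots,e_i$, with $F_0=\{0\}$. Let $P_t=\{y_1,\ldots,y_t\}$. For each up-set $U$ of $P_t$ we define a subspace $V_t(U)$, starting with $V_0(\emptyset)=\{0\}$. We maintain two invariants.

**H1.** $V_t(U\cap U')=V_t(U)\cap V_t(U')$. In particular, $V_t$ preserves inclusion.

**H2.** $\dim V_t(U)\le\mathrm{width}(U)$.

Begin {Stage $t$}

1. Let $B$ be the set of points of $P_{t-1}$ that are not below $y_t$. It is an up-set of $P_{t-1}$.
2. Choose a linear hyperplane $H\supseteq V_{t-1}(B)$ such that, for every up-set $U$ of $P_{t-1}$,
$$V_{t-1}(U)\subseteq H\ \Longrightarrow\ V_{t-1}(U)\subseteq V_{t-1}(B).$$
3. Give $y_t$ the least color $j$ such that $e_j\notin H$.
4. For each up-set $U$ of $P_t$, let $U^-=U\cap P_{t-1}$ and put
$$V_t(U)=\begin{cases}(V_{t-1}(U^-)\cap H)\oplus\mathbb Qe_j,&y_t\in U,\\ V_{t-1}(U^-)\cap H,&y_t\notin U.\end{cases}$$

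End {Stage $t$}

*Step 2 can be carried out.* Every point of $B$ is incomparable with $y_t$, so $B$ has width at most $k-1$. By H2, the linear functionals vanishing on $V_{t-1}(B)$ form a nonzero space. Each $U$ with $V_{t-1}(U)\not\subseteq V_{t-1}(B)$ rules out a proper subspace of it. A vector space over $\mathbb Q$ is not a finite union of proper subspaces. So a suitable nonzero functional exists, and it can be found by search.

*The invariants are preserved.* H1 follows by intersecting componentwise in $\mathbb Q^k=H\oplus\mathbb Qe_j$.

For H2, note that $\dim V_t(U)$ exceeds $\dim V_{t-1}(U^-)$ only if $y_t\in U$ and $V_{t-1}(U^-)\subseteq H$, and then by exactly 1. In that case Step 2 and H1 give
$$V_{t-1}(U^-)=V_{t-1}(U^-)\cap V_{t-1}(B)=V_{t-1}(U^-\cap B).$$
By H2, $U^-\cap B$ contains an antichain of size $\dim V_{t-1}(U^-)$. Adding $y_t$ to it gives an antichain of the required size in $U$.

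*Counting changes.* Fix an up-set $U$ of the whole order. Write $X_t=V_t(U\cap P_t)$ and $d_i(t)=\dim(X_t\cap F_i)$. Let $H$ and $j$ be chosen at Stage $t$, so that $H\cap F_j=F_{j-1}$.

*Case 1:* $y_t\notin U$. Then $U\cap P_{t-1}\subseteq B$, so $X_t=X_{t-1}\subseteq H$. No $d_i$ changes. Also $X_t\cap F_j=X_t\cap F_{j-1}$, so $d_j(t)-d_{j-1}(t)=0$.

*Case 2:* $y_t\in U$. For $i<j$ we have $F_i\subseteq H$, and hence $X_t\cap F_i=X_{t-1}\cap F_i$. For $i\ge j$,
$$X_t\cap F_i\supseteq(X_{t-1}\cap F_i\cap H)\oplus\mathbb Qe_j.$$
So no $d_i$ decreases. Since $e_j\in X_t$, we have $d_j(t)-d_{j-1}(t)=1$.

Thus, at each point of color $j$, the difference $d_j-d_{j-1}$ is the indicator of membership in $U$. Both terms start at 0 and never decrease, and they are bounded by $j$ and $j-1$ respectively. Their difference therefore changes at most $2j-1$ times. ∎

### 3.3 Aggregation with Corrections

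The following lemma plays the part of Lemma 4 of [7]. The passage from infinite languages to finite requests follows the approach of [11, 10]. It is simpler here because only finitely many grammars are involved.

**Lemma 3** *Let $(g_a)_{a\in I}$ be a finite family of grammars. Let $\mathcal S$ be a family of nonempty subsets of $I$, no $k+1$ of which are pairwise disjoint. Put $d=1$ if all the $g_a$ are ordinary, and let $d$ be the sum of their orders otherwise.*

*From these data one can compute grammars $h_1,\ldots,h_k$, with $h_j$ of order $(2j-1)d$, such that: if $S\in\mathcal S$ and all $g_a$ with $a\in S$ are for $L$, then some $h_j$ is for $L$.*

PROOF. We may assume $\mathcal S\ne\emptyset$. We generate *requests*, each having a support in $\mathcal S$, a length, and a finite content. Each $a\in I$ has a counter $\ell_a$, initially 0. Stages $s=1,2,\ldots$ visit the members of $\mathcal S$ cyclically.

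Begin {Stage $s$, visiting $S$}

1. Let $\ell=1+\max\{\ell_a:a\in S\}$.
2. If the sets $g_a^s\cap\{0,\ldots,\ell-1\}$, for $a\in S$, all equal one set $Y$, then issue a request with support $S$, length $\ell$ and content $Y$, and set $\ell_a=\ell$ for all $a\in S$.

End {Stage $s$}

A request is *linked* to a later one if their supports meet. Order the requests by the transitive closure of this relation. The requests in an antichain have pairwise disjoint supports, so the width is at most $k$. Color the requests by Lemma 2.

*Along any path of links, each number $x$ changes at most $d$ times in the contents.* Lengths increase along links. If all the $g_a$ are ordinary, contents also increase along links, which proves the claim in that case.

In general, $x$ is absent until the length exceeds $x$. If $x$ is present in the first request of length greater than $x$, then some approximation $g_a^s$ has already changed on $x$. Each later change along the path occurs between two requests whose supports share some $a$, so $g_a^s$ changes on $x$ between their stages. These intervals of stages are disjoint. Hence the number of changes is at most the sum of the orders.

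*Along color $j$, each $x$ changes at most $(2j-1)d$ times.* Let $\nu(y)\le d$ be the largest number of changes of $x$ along a path ending at the request $y$. Then $x$ is in the content of $y$ exactly when $\nu(y)$ is odd. Since $\nu$ is nondecreasing along links, the sets $\{y:\nu(y)\ge i\}$, for $1\le i\le d$, are up-sets. Every change of $x$ along color $j$ changes membership in one of these $d$ up-sets, so Lemma 2 gives the bound.

Let $h_j$ be the grammar of order $(2j-1)d$ obtained from the sequence whose $s$-th term is the content of the last request of color $j$ issued by Stage $s$, or $\emptyset$ if there is none.

Now let $S$ and $L$ be as in the statement. Some $S'\in\mathcal S$ that meets $S$ is the support of infinitely many requests. Otherwise the counters of the members of $S$ would stabilize, the test in Step 2 would eventually succeed for $S$, and the counters would increase again.

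The lengths and stages of the requests with support $S'$ tend to infinity. As $S'$ contains a member of $S$, their contents converge pointwise to $L$. Infinitely many of them have the same color $j$. The sequence defining $h_j$ converges pointwise and has a subsequence converging to $L$. So $h_j$ is for $L$. ∎

**Theorem 2** *Suppose $\kappa(\mathcal W,b)\le k$.*

(a) *$\mathbf{Team}_{\mathcal W}\mathbf{TxtFex}_b\subseteq\mathbf{Cor}^{2k-1}\mathbf{TxtFex}_k$. Moreover, on each text for a language learned by the team, the final grammars of the single machine are among $k$ grammars of orders $1,3,\ldots,2k-1$.*

(b) *$\mathbf{Team}_{\mathcal W}\mathbf{Cor}^*\mathbf{TxtFex}_b\subseteq\mathbf{Cor}^*\mathbf{TxtFex}_k$.*

PROOF. Let $\mathbf M_1,\ldots,\mathbf M_n$ be the team, and let $\mathcal A$ be the budget of its members. On input $T[s]$, the single machine proceeds as follows.

1. For each $i$, compute $Q_i=\mathrm{Last}_{\mathcal A}(\mathbf M_i,T[s])$. Let $\lambda_i$ be the last time up to $s$ at which this value changed, or 0 if it has not changed.
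2. Choose $C_0\in\mathcal W$ minimizing $\max_{i\in C_0}\lambda_i$, breaking ties in a fixed order.
3. Let $I=\{(i,g):i\in C_0,\ g\in Q_i\}$, and associate the grammar $g$ with $(i,g)$. Put $S\subseteq I$ into $\mathcal S$ if, for some $C\in\mathcal W$, every member of $C\cap C_0$ occurs as a first coordinate in $S$.
4. Apply Lemma 3 and output $\mathrm{Best}(\{h_1,\ldots,h_k\},T[s])$.

We check the hypothesis of Lemma 3. Suppose that $S_1,\ldots,S_{k+1}\in\mathcal S$ are pairwise disjoint, with associated coalitions $C_1,\ldots,C_{k+1}$. Each $i\in C_0$ then lies in at most $|Q_i|\le b$ of these coalitions, contradicting $\kappa(\mathcal W,b)\le k$. The same argument, with $k+1$ copies of the empty set, shows that $\emptyset\notin\mathcal S$.

Let $T$ be a text for a language $L$ identified by all members of a winning coalition $C$. Each $\lambda_i$ is nondecreasing in $s$, and by Lemma 1(a) it is bounded for $i\in C$. Hence $C_0$ converges, and so does $Q_i$ for each $i$ in the limiting $C_0$. Therefore $h_1,\ldots,h_k$ converge.

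In the limit, $Q_i$ contains a grammar for $L$ for every $i\in C\cap C_0$. So the pairs in $I$ whose grammar is for $L$ form a member of $\mathcal S$. By Lemma 3 some $h_j$ is for $L$, and Lemma 1(b) completes the proof. In part (a), all grammars in the sets $Q_i$ are ordinary, so $d=1$. ∎

### 3.4 The Number of Grammars Needed

All our lower bounds use one diagonalization, which has the stage structure of those in [7]. We isolate its combinatorial part as a game between Spoiler and Painter.

Fix $\mathcal W$, $b$, an odd number $c$, a coalition $C_0\in\mathcal W$, and a nonempty finite set $Z\subseteq N$. Each member of $C_0$ has $b$ *slots*, which Spoiler controls. Painter is given a finite set $Q$ of grammars and has one *register* for each of them. Slots and registers hold subsets of $Z$ and are initially empty. Each element may change at most $c$ times in a slot, so slots can only grow when $c=1$. In the register of $g$, the number of changes of each element may not exceed the order of $g$.

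In each round, Spoiler updates the slots and *requests* a set $Y\subseteq Z$. There must be a $C\in\mathcal W$ such that every member of $C\cap C_0$ holds $Y$ in some slot. Painter answers by setting one register to $Y$. Spoiler wins when Painter has no legal answer.

**Lemma 4** *Let $\mathcal A$ be a budget. Suppose that, for some $C_0$ and $Z$, Spoiler has a winning strategy against every $Q\in\mathcal A$, computable uniformly in $Q$. Then $\mathbf{Team}_{\mathcal W}\mathbf{Cor}^c\mathbf{TxtFex}_b\not\subseteq\mathbf{Txt}[\mathcal A]$.*

PROOF. The idea is to play the game against the learner's current grammars, and to start afresh whenever the learner can be made to alter them.

List all partial algorithms from finite sequences to grammars as $\mathbf N_0,\mathbf N_1,\ldots$. For each $e$ we run the construction below. It maintains a finite set for every slot. Initially each of these sets is $\{\langle0,e\rangle\}$, and $\sigma_0$ is a sequence with this content.

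Begin {Stage $s$}

Let $Q=\mathrm{Last}_{\mathcal A}(\mathbf N_e,\sigma_s)$, and identify $Z$ with its copy $Z_s=\{\langle s+1,z\rangle:z\in Z\}$. Run Steps 1 and 2 in parallel, passing to Step 3 if Step 1 succeeds.

1. Search for $\tau\supseteq\sigma_s$ such that $\mathrm{content}(\tau)\subseteq\mathrm{content}(\sigma_s)\cup Z_s$ and $\mathrm{Last}_{\mathcal A}(\mathbf N_e,\tau)\ne Q$.
2. Play Spoiler's strategy against $Q$ on $Z_s$, copying each change in a slot to the set maintained for it. When $Y$ is requested, call $\mathrm{content}(\sigma_s)\cup Y$ the *target*. Search for $g\in Q$ and a number $u$, larger than those found earlier in this play, such that $g^u\cap Z_s=Y$. Take the register of $g$ as Painter's answer.
3. Put all of $Z_s$ into every maintained set. Let $\sigma_{s+1}$ extend $\tau$ and have content $\mathrm{content}(\sigma_s)\cup Z_s$.

End {Stage $s$}

An element inserted in Step 3 has so far changed an even number of times. Since $c$ is odd, the insertion respects the bound $c$. So for each slot we obtain, effectively in $e$, a grammar of order $c$ for the limit of its set.

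The team waits for an element $\langle0,e\rangle$ in the text, outputting a fixed ordinary grammar until then. Afterwards, each member of $C_0$ applies Best to its $b$ slot grammars for $e$. Each other member, on input $\sigma$, runs the construction for $|\sigma|$ steps and outputs a canonical ordinary grammar for the latest target (for $\emptyset$ if there is none yet).

For each $e$ such that $\mathbf N_e$ is total, we define a language $L_e$.

*Case 1: Every stage ends.* Let $L_e$ be the content of the text $\bigcup_s\sigma_s$. All slot grammars are for $L_e$, so every member of $C_0$ succeeds. On this text $\mathrm{Last}_{\mathcal A}(\mathbf N_e,\cdot)$ diverges, so $\mathbf N_e$ fails by Lemma 1(a).

*Case 2: Stage $s$ never ends.* All answers found in Step 2 are legal, because they are read from the approximations $g^u$ at increasing times. Spoiler's strategy is winning, so some request $Y$ is never answered. Let $L_e=\mathrm{content}(\sigma_s)\cup Y$.

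Let $C$ be the coalition that justifies this request. The members of $C\cap C_0$ have a slot grammar for $L_e$, and the machines outside $C_0$ converge to a grammar for $L_e$. So every member of $C$ succeeds. No $g\in Q$ is for $L_e$, since otherwise the request would be answered. But on any text for $L_e$ extending $\sigma_s$, $\mathrm{Last}_{\mathcal A}(\mathbf N_e,\cdot)$ converges to $Q$. So $\mathbf N_e$ fails again.

Hence the collection $\{L_e:\mathbf N_e\text{ is total}\}$ witnesses the lemma. ∎

Spoiler will repeatedly *settle* a list of distinct sets. This means requesting the first listed set that no register holds, until all of them are held. Each such request forces a change in a register, and only finitely many changes are allowed. So either Spoiler wins or the procedure ends.

If the list has more than $|Q|$ members, Spoiler wins. If it has exactly $|Q|$ members and the procedure ends, the registers hold exactly the listed sets. Below, we describe each play for as long as Spoiler has not yet won.

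**Theorem 3** *If $k<\kappa(\mathcal W,b)$, then $\mathbf{Team}_{\mathcal W}\mathbf{TxtFex}_b\not\subseteq\mathbf{Cor}^*\mathbf{TxtFex}_k$.*

PROOF. Take $C_0,\ldots,C_{k+1}$ as in Definition 4. For $1\le j\le k+1$, each member of $C_0\cap C_j$ puts $\{j\}$ into a separate slot. Spoiler wins by settling $\{1\},\ldots,\{k+1\}$. Apply Lemma 4 with $c=1$. ∎

Theorems 2 and 3 and Proposition 1 give the number of grammars announced in the introduction. Taking $k=b$ gives the following.

**Corollary 1** *For every $b$ and $\mathcal W$, the following are equivalent.*

(a) *Any $b+2$ winning coalitions have a common member.*

(b) *$\mathbf{Team}_{\mathcal W}\mathbf{TxtFex}_b\subseteq\mathbf{Cor}^{2b-1}\mathbf{TxtFex}_b$.*

(c) *$\mathbf{Team}_{\mathcal W}\mathbf{Cor}^*\mathbf{TxtFex}_b=\mathbf{Cor}^*\mathbf{TxtFex}_b$.*

*For $m$-out-of-$n$ teams, these hold exactly when $m/n>(b+1)/(b+2)$. In particular, the aggregation ratio of $\mathbf{Cor}^*\mathbf{TxtFex}_b$ is $(b+1)/(b+2)$.*

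### 3.5 The Orders Needed

We first show that the sum of the orders in Theorem 2(a) cannot be lowered in general.

**Theorem 4** *Let $\mathcal A$ consist of the sets of at most $b$ grammars whose orders sum to less than $b^2$. There is a coalition system $\mathcal W$ with $\kappa(\mathcal W,b)=b$ such that $\mathbf{Team}_{\mathcal W}\mathbf{TxtFex}_b\not\subseteq\mathbf{Txt}[\mathcal A]$. In particular, for $b\ge2$, $\mathbf{Team}_{\mathcal W}\mathbf{TxtFex}_b\not\subseteq\mathbf{Cor}^{b-1}\mathbf{TxtFex}_b$.*

PROOF. We first describe Spoiler's requests, and then build a team that justifies them. The recursion is modelled on Felsner's lower bound for chain partitions [5].

The *cost* of an element is its total number of changes in all registers. In a legal play every cost stays below $b^2$.

The set $Z$ consists of codes of the sequences in $\{1,\ldots,2^b\}^b$, together with $b+b2^b$ further elements called *tags*. For a sequence $\alpha$ of length at most $b$, the *block* $[\alpha]$ is the set of sequences of length $b$ that extend $\alpha$.

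Spoiler keeps $b$ growing sets $A_1,\ldots,A_b$, called *piles*. Initially each pile consists of its own tag, and Spoiler settles the piles. Different piles will always have different sets of tags.

*Duels.* Suppose that the piles are settled, and that $X$ and $X'$ are blocks that no request has split so far. Suppose also that
$$X\subseteq A_i-A_j,\qquad X'\subseteq A_j-A_i.$$
Let $D$ be $A_i\cup A_j$ together with a new tag. Spoiler settles the list consisting of $D$ and the other $b-2$ piles. The number of registers that include $X\cup X'$ has now increased. So some register has changed on $X$ or on $X'$; by symmetry, say on $X$.

Spoiler replaces $A_i$ by $D$, leaves $A_j$ unchanged, and settles the piles. The number of registers that include $X$ is then the same as before the duel. Hence the cost of each element of $X$ has risen by a positive even number. Call $X$ the *survivor*.

*Phases.* There are phases $r=b,b-1,\ldots,1$. At the start of phase $r$ there are $r$ *active* piles and a sequence $\alpha$ of length $b-r$. No request has split $[\alpha]$. The active piles are disjoint from $[\alpha]$, and the other piles include it.

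For each nonempty set $J$ of active piles we define a procedure $R(J)$, which alters only piles in $J$. It returns a block $[\alpha a]$ that was unused before the call. This block is included in one pile of $J$ and is disjoint from all other active piles. The cost of its elements rises by at least $2|J|-1$ during the call.

- If $|J|=1$, add an unused block $[\alpha a]$ to that pile, settle the piles, and return the block. One more register now includes it, so its cost has risen by at least 1.
- If $|J|>1$, run $R$ on any $|J|-1$ piles of $J$, obtaining a block $X$ in some pile $A_i$. Then run $R(J-\{A_i\})$, obtaining a block $X'$ in some pile $A_j$. The second call only forms unions of piles disjoint from $X$ and adds unused blocks and tags. So $X$ still meets no active pile other than $A_i$. Hold a duel and return the survivor. Its cost has risen by at least $2(|J|-1)-1+2=2|J|-1$.

Phase $r$ runs $R$ on all active piles. This uses $2^{r-1}$ blocks and fewer than $2^{r-1}$ tags. If $[\alpha a]$ is returned, the active pile including it becomes inactive and $\alpha$ is replaced by $\alpha a$.

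After the last phase, some element would have cost at least $\sum_{r=1}^b(2r-1)=b^2$. So Spoiler wins before the last phase is completed.

*The team.* Number the registers from 1 up to at most $b$. The strategy depends only on the sequence of Painter's answers. Consider the tree of answer sequences in which all costs stay below $b^2$. It is finite, because every answer raises some cost. Each node $v$ determines Spoiler's next request $Y_v$.

Say that two nodes *conflict* if one of them, $v$, is an ancestor of the other, $v'$, and $Y_v\not\subseteq Y_{v'}$. Along any branch, the requests fall into $b$ increasing sequences, one for each pile. Here a request for $D$ is assigned to the pile that becomes $D$, or to either pile of the duel if the branch ends first. Pairwise conflicting nodes lie on one branch. So no $b+1$ nodes conflict pairwise.

Let $C_0$ have one member for each set $E$ of at most $b+1$ nodes, and let there be one further member $\star$. The winning coalitions are the supersets of $C_0$ and the supersets of the sets
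$$C_v=\{\star\}\cup\{E:v\in E\}.$$
Take any $b+2$ of these generating coalitions. If none is $C_0$, they all contain $\star$. Otherwise they involve at most $b+1$ nodes, and the set of these nodes is a common member. Hence $\kappa(\mathcal W,b)=b$.

For each $E$, assign its nodes to $b$ slots so that conflicting nodes get different slots. This is possible because, when $|E|=b+1$, some two of its nodes do not conflict. When the play reaches $v\in E$, member $E$ sets the corresponding slot to $Y_v$. Slots only grow, and $C_v$ justifies the request $Y_v$. Lemma 4 with $c=1$ completes the proof. ∎

The system in Theorem 4 is built for the purpose. For $m$-out-of-$n$ teams we have the following extension of the $5/6$ lower bound of [7]. Its proof adapts their step of merging two candidate languages.

**Theorem 5** *Let $b\ge2$ and $m/n\le(b+3)/(b+4)$. Let $\mathcal A$ consist of the sets of at most $b$ grammars, at most $b-2$ of which have order 3 or more. Then $\mathbf{Team}^m_n\mathbf{TxtFex}_b\not\subseteq\mathbf{Txt}[\mathcal A]$.*

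PROOF. We have $n\le(b+4)(n-m)$. So a $(b+3)$-out-of-$(b+4)$ team yields an $m$-out-of-$n$ team by taking at most $n-m$ copies of each member. We may therefore assume $m=b+3$ and $n=b+4$. Take $C_0=\{1,\ldots,b+3\}$. A request is allowed if all but one of these members hold it.

Member $i$ puts $\{j\}$ into slot $j$ for each $j\le b$ with $j\ne i$. Spoiler settles $\{1\},\ldots,\{b\}$. There must then be $b$ registers, two of which have order at most 2. Call these two *weak*. By symmetry, assume that they hold $\{1\}$ and $\{2\}$.

Next, members $2,\ldots,b+1$ enlarge slot 1 to $\{1,2\}$, and members $1$ and $b+2$ enlarge slot 2 to $\{1,2\}$. Spoiler settles $\{1,2\},\{3\},\ldots,\{b\}$.

Suppose that neither weak register has lost an element. Then the other $b-2$ registers hold $\{3\},\ldots,\{b\}$, so one weak register holds $\{1,2\}$. Hence both weak registers contain some $x\in\{1,2\}$. If instead a weak register has already lost an element, put $x=2$.

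Members $1,\ldots,b$ now put $\{3-x\}$ into their empty slot. Member $b+3$ and one of the members $b+1,b+2$ still hold this set. Spoiler settles
$$\{1,2\},\ \{3-x\},\ \{3\},\ldots,\{b\}.$$
Only one of these $b$ sets contains $x$. So in every case some weak register has now lost an element of $\{1,\ldots,b\}$, and it can never regain that element.

Finally, Spoiler enlarges each of these $b$ sets, in every slot holding it, to $\{1,\ldots,b\}$ together with a new tag of its own. Painter cannot hold all the enlarged sets, so Spoiler wins by settling them. Apply Lemma 4 with $c=1$. ∎

For $b=2$ and $3/4<m/n\le5/6$, the orders 1 and 3 given by Theorem 2 are therefore the least possible.

### 3.6 Aggregation at a Fixed Order

In Corollary 1(c), the single machine may use higher orders than the team. The last theorem shows that this freedom is essential.

**Theorem 6** *Let $b\ge2$, $c\ge3$ and $m<n$. Then $\mathbf{Team}^m_n\mathbf{Cor}^c\mathbf{TxtFex}_b\not\subseteq\mathbf{Cor}^c\mathbf{TxtFex}_b$.*

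PROOF. We may assume $m=n-1$. Let $C_0=\{1,\ldots,m\}$, and let $c_0$ be the largest odd number not exceeding $c$. We use Lemma 4 with $c_0$ changes allowed in the slots.

The idea is to use up changes on one element in one slot of each member and in one register. The members then exchange the roles of two slots, one member at a time, while the registers are unable to follow.

Spoiler keeps $b$ distinct piles $A_1,\ldots,A_b$ and settles them after every modification. Unless stated otherwise, each member copies every modification of a pile in the slot holding that pile. The set $Z$ consists of $2b$ tags, a *probe* $p$, and *locks* $f_0,\ldots,f_m$, $f'_0,\ldots,f'_m$, $l_3,\ldots,l_b$.

Suppose that at some point a register makes $c_0+1$ changes on an element $z$. Then $c=c_0+1$ is even, and $z$ has left that register for good. Spoiler adds $z$ and a new tag to each pile and wins by settling. The slots can follow because $c_0$ is odd. So we assume that this never happens.

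1. Give each pile its own tag. Insert all locks into all piles and then remove them, $(c_0-1)/2$ times. Do the same with $p$, $(c_0-3)/2$ times.
2. Add $f_0$ to $A_1$, $f'_0$ to $A_2$, and $l_j$ to $A_j$ for $j\ge3$. At the same time, add the $b$ initial tags to every pile.
3. Insert $p$ into $A_1$, and then remove it.
4. For $i=1,\ldots,m$, do the following.

   (a) Add $f_i$ to $A_1$ and $f'_i$ to $A_2$. Member $i$ does the opposite: it adds $f'_i$ to the slot that held $A_1$, and $f_i$ to the slot that held $A_2$.

   (b) Add both $f_{i-1}$ and $f'_{i-1}$ to $A_1$ and to $A_2$. Every member adds them to both of the slots concerned. Member $i$ now holds $A_1$ and $A_2$ again, with its two slots exchanged.
5. Insert $p$ into $A_1$, remove it, and insert it again.

Every request is held by all but at most one member of $C_0$. Each lock changes at most $c_0$ times in each slot. Steps 3 and 5 use different slots in every member, so $p$ also changes at most $c_0$ times in each slot. Thus Spoiler's moves are legal.

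After Step 1, each register has changed at least $c_0-1$ times on every lock. From then on, no register loses a lock. Before each modification in Steps 3–5, every pile contains a lock that belongs to no other pile after that modification. So each register follows the same pile throughout these steps. The register following $A_1$ would need at least $(c_0-3)+2+3>c$ changes on $p$. Hence Spoiler wins. ∎

## 4 Conclusion

With corrections, the number of final grammars needed to simulate a team is exactly $\kappa(\mathcal W,b)$. The table lists the success ratios at which $m$-out-of-$n$ teams can be aggregated with no increase in $b$. A dash marks a case not treated here.

| Grammars of the team | Grammars of the single machine | $b=1$ | $b=2$ | $b\ge3$ |
|---|---|---|---|---|
| ordinary | ordinary | $>2/3$ [9] | $>5/6$ [7] | – |
| ordinary | orders $1,3,\ldots,2b-1$ | $>2/3$ | $>3/4$ | $>\frac{b+1}{b+2}$ |
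| any finite order | any finite order | $>2/3$ | $>3/4$ | $>\frac{b+1}{b+2}$ |
| order $\le c$, with $c\ge3$ | order $\le c$ | – | only 1 | only 1 |

Two questions about the orders remain. For general coalition systems with $\kappa(\mathcal W,b)=b$, the worst-case sum of the orders is exactly $b^2$, but we only know that the worst-case largest order lies between $b$ and $2b-1$. For $m$-out-of-$n$ teams with success ratio above $(b+1)/(b+2)$, we do not know whether the largest order must grow with $b$.
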